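# Least Favorable Sampling Times for the Maxima of Some Random Fields

Claude

*Autonomous unpublished manuscript*

When the observations in the epidemic change point problem have unequal variances, the test statistic is the largest increment of a Brownian bridge sampled at unequally spaced times. We ask which times make it largest. For a bridge without drift and every number of observations, equal spacing maximizes the sampled range in the increasing concave order, and hence maximizes the expected sampled maximum. For every stationary reversible Markov process, equal spacing maximizes the exponential rate at which inspections detect an exit from a given set. It follows that lattices have the largest Pickands constants for their density when $0<\alpha\le1$. We also find the largest large deviation probability of the epidemic statistic over all spacings. Equal spacing attains it asymptotically if and only if there is no drift and the discreteness factor $\nu^2$ of Hogan and Siegmund is at least a critical value, about $0.125$.

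## 1. Introduction and Summary.

A random field observed on a finite set has a smaller maximum than the same field observed everywhere. For fields built from Brownian motion and observed on a regular grid, the loss is well understood. Data are often irregular, however, and one would like to know whether a correction computed for the regular grid errs on the safe side. This leads to an extremal problem: among all sets with a given number of points, which loses least?

Our example is the epidemic problem of Levin and Kline [12], as studied by Hogan and Siegmund [9]. Suppose the $i$th of $m$ independent observations is the total for a group of size $g_i>0$, with distribution $N(g_i\mu_i,g_i)$. Choose the unit so that $\sum g_i=m$, and put $t_i=g_1+\dots+g_i$. We call
$$T=\{0=t_0<t_1<\dots<t_m=m\}$$
a *design*. Equal groups give $T_0=\{0,1,\dots,m\}$.

Let $W_\xi$ be Brownian motion on $[0,m]$ conditioned to end at $\xi$, and put
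$$Z_\xi(T)=\max_{i<j}\,[W_\xi(t_j)-W_\xi(t_i)],\qquad R(T)=\max_{i,j}\,[W_0(t_j)-W_0(t_i)].$$
When all $\mu_i$ are equal, the Levin–Kline statistic for a temporary increase of size $\delta$ is distributed as $\delta Z_\xi(T)$, with $\xi=-m\delta/2$. The range $R(T)$ is the two sided version without drift. Apart from scale, it is also the limit of Kuiper's statistic for data grouped into cells of probabilities $g_i/m$.

In Section 2 we prove an exact comparison.

**Theorem 1.** For every $m\ge2$, every design $T$ and every $u>0$,
$$E[u-R(T)]^+\ \ge\ E[u-R(T_0)]^+. \tag{1.1}$$
Consequently $EG(R(T))\le EG(R(T_0))$ for every continuous increasing concave $G$ on $[0,\infty)$, and
$$E\max_i W_0(t_i)\ \le\ E\max_i W_0(i)=(2\pi m)^{-1/2}\sum_{k=1}^{m-1}\Big(\frac{m-k}{k}\Big)^{1/2}. \tag{1.2}$$

The right side of (1.2) is $(\pi m/8)^{1/2}-\rho+o(1)$. Here the first term is the mean of the continuous maximum, and $\rho\approx0.583$ is the familiar overshoot constant [2, 18]. Thus no design has a smaller asymptotic loss than $\rho$.

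The closest earlier results known to us concern Brownian motion. Ritter [17] showed that nonadaptive sampling cannot improve the order of the loss. Calvin and Glynn [5] and Janssen and van Leeuwaarden [10] found constants larger than $\rho$ for uniform random and Erlang sampling. If the gaps are put in random order, (1.2) follows on average from the Kac–Spitzer formula [11, 19] and Jensen's inequality. That formula requires exchangeable increments, and so does not apply to an individual design.

The reason behind Theorem 1 is reversibility, and in one form the result needs nothing else. Call a stationary Markov process *reversible* if its stationary law $\sigma$ and transition kernels $K_g$ make each measure $\sigma(dy)K_g(y,dz)$ symmetric.

**Theorem 2.** Let $X$ be a stationary reversible Markov process in continuous time, on any state space. Let $\sigma(D)>0$, $h>0$, and
$$q_j=P\{X(0),X(h),\dots,X(jh)\in D\}.$$
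If $t_0<\dots<t_n$ and $t_n-t_0=nh$, then for every integer $N\ge0$,
$$P\{X(t_0),\dots,X(t_n)\in D\}\ \ge\ q_{2N+1}\,(q_{2N+1}/q_{2N})^n. \tag{1.3}$$
In particular, the $n$th root of the infimum of this probability over all such times converges to $\lim q_n^{1/n}$.

Reversibility cannot be dropped. For uniform rotation of a circle with period $h$, equally spaced inspections are the least informative.

Let $B_\alpha$ be two sided fractional Brownian motion with $EB_\alpha(t)^2=|t|^\alpha$. For a finite set $A$ put
$$H(A)=E\max_{t\in A}\exp\{B_\alpha(t)-|t|^\alpha/2\}.$$
Up to normalization, $\Theta_\alpha(h)=\lim n^{-1}H(\{h,2h,\dots,nh\})$ is the discrete Pickands constant [14, 4]. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The function $\nu$ of [9, 18] is
$$\nu(y)=2y^{-2}\exp\Big\{-2\sum_{j\ge1}j^{-1}\Phi(-y\sqrt j/2)\Big\},\qquad \nu(0+)=1.$$

**Corollary to Theorem 2.** If $0<\alpha\le1$ and $h>0$, then
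$$\lim_{n\to\infty} n^{-1}\sup\{H(A):A\subset[0,nh],\ |A|\le n\}=\Theta_\alpha(h). \tag{1.4}$$
If $\alpha=1$, every set $A$ of $n$ points in an interval of length $L$ satisfies
$$H(A)\le 2+\tfrac12L\,\nu\big(\sqrt{L/n}\big). \tag{1.5}$$

This resembles the universal optimality of equally spaced points for pair potentials [6], although $H$ is not a sum over pairs.

We turn to large deviations. Suppose $u=m\zeta$ and $\xi=m\xi_0$, with $\zeta>0$ and $\xi_0<\zeta$ fixed. Write
$$x=2(2\zeta-\xi_0),\qquad \Delta=\frac{\zeta}{2\zeta-\xi_0},\qquad Q_m=\frac{2(2u-\xi)(u-\xi)}{m}\,e^{-2u(u-\xi)/m}.$$
By Theorems 2 and 3 of [9], as $m\to\infty$,
$$P\{Z_\xi(T_0)>u\}\sim\nu^2(x)Q_m,\qquad P\Big\{\max_{0\le s<t\le m}[W_\xi(t)-W_\xi(s)]>u\Big\}\sim Q_m. \tag{1.6}$$
The preceding results suggest that $\nu^2(x)$ is the largest factor a design can produce. This is only sometimes true.

Put $F(\gamma)=\nu(x/\sqrt\gamma)$ and $F(0)=0$. Let $x_*\approx1.821$ be the unique positive root of
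$$y\sum_{j\ge1}j^{-1/2}\varphi(y\sqrt j/2)=1,$$
and define
$$\kappa_0(x)=\begin{cases}\nu^2(x),&x\le x_*,\\ (x_*/x)^2\,\nu^2(x_*),&x>x_*.\end{cases}$$

**Theorem 3.** With this normalization, $\sup_TP\{Z_\xi(T)>u\}\sim\kappa Q_m$, where
$$\kappa=\frac1{1-\Delta}\sup\Big\{\int_0^{1-\Delta}F(\gamma(s))\,F(\gamma(s+\Delta))\,ds:\ \gamma\ge0,\ \int_0^1\gamma\le1\Big\}. \tag{1.7}$$

(i) If $\xi=0$, then $\kappa=\kappa_0(x)$ and $\sup_TP\{R(T)>u\}\sim2\kappa_0(x)Q_m$. Moreover $\kappa_0(x)>\nu^2(x)$ for $x>x_*$.

(ii) If $\xi\ne0$, then $\nu^2(x)<\kappa\le\kappa_0(x)/(1-\Delta)$.

For $\xi=0$ and $x>x_*$, the optimal density $\gamma$ crowds the points into two stretches half the record apart, each occupying a fraction $(x_*/x)^2$ of its half. A crossing needs both of its endpoints to be sampled, and when points are scarce it pays to watch a few pairs of places closely. In particular, Theorem 1 cannot be strengthened to stochastic order. The strict inequality in (ii) has a simpler cause: some parts of the record can serve as endpoints more often than others.

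Theorems 1, 2 and 3 are proved in Sections 2, 3 and 4, and Section 5 gives numerical values. We do not settle uniqueness of the maximizer in Theorem 1, or (1.4) for $\alpha>1$.

## 2. Proof of Theorem 1.

The first two lemmas are stated generally enough to be used again in Section 3. Let $\sigma$ be a finite measure, with inner product $\langle\cdot,\cdot\rangle$. Let $\mathcal F$ be the class of positive measurable functions with bounded logarithm. Let $K_g$, $g>0$, be nonnegative kernels mapping $\mathcal F$ into itself. Assume that $\sigma(dy)K_g(y,dz)$ is symmetric and that
$$\langle f',K_{(a+b)/2}f\rangle^2\le\langle f,K_af\rangle\,\langle f',K_bf'\rangle\qquad(f,f'\in\mathcal F). \tag{2.1}$$
For a bounded probability density $p$ put
$$I_g(p)=\sup_{f\in\mathcal F}\int p\log\frac f{K_gf}\,d\sigma\ \in(-\infty,\infty].$$

This is the functional of Donsker and Varadhan [7]; for its relation to spectral radii see also [8]. For a semigroup it is well known to be subadditive in $g$. The main point here is that symmetry gives concavity. The reduction to $f=f'$ in the proof is familiar from symmetric matrix scaling [13].

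**Lemma 2.1.** If $g_1+\dots+g_n=nh$, then $\sum_i I_{g_i}(p)\le nI_h(p)$.

**Proof.** Let $c=\int p\log p\,d\sigma$. By Jensen's inequality,
$$\int p\log f'\,d\sigma-\log\langle f',K_gf\rangle\le c-\int p\log K_gf\,d\sigma .$$
Equality is approached by taking $f'=(p+\epsilon)/K_gf$ and letting $\epsilon\to0$. Hence
$$I_g(p)+c=\sup_{f,f'\in\mathcal F}\Lambda_g(f,f'),\qquad \Lambda_g(f,f')=\int p\log(ff')\,d\sigma-\log\langle f',K_gf\rangle .$$
If $s=\sqrt{ff'}$, then $f'(y)f(z)+f(y)f'(z)\ge2s(y)s(z)$. By symmetry, $\langle f',K_gf\rangle\ge\langle s,K_gs\rangle$. The supremum may therefore be restricted to $f=f'$.

On the other hand, (2.1) gives
$$\Lambda_a(f,f)+\Lambda_b(f',f')\le2\Lambda_{(a+b)/2}(f,f').$$
Taking suprema yields $I_a+I_b\le2I_{(a+b)/2}$. Iteration proves the lemma when $n$ is a power of 2. For other $n$ we may assume $I_h<\infty$, pad the list with copies of $h$, and subtract their contribution.

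**Lemma 2.2.** Let $\psi\ge0$ be bounded, with $\langle\psi,K_h\psi\rangle>0$, and let $p=\psi K_h\psi/\langle\psi,K_h\psi\rangle$. Then
$$I_h(p)\le\log\frac{\langle\psi,\psi\rangle}{\langle\psi,K_h\psi\rangle}.$$

**Proof.** Let $(Y,Y')$ have law proportional to $\psi(y)\psi(z)\sigma(dy)K_h(y,dz)$. Both marginals have density $p$, and $\log\psi(Y)$ is integrable because $\psi\log\psi$ is bounded. For $f\in\mathcal F$,
$$\int p\log\frac f{K_hf}\,d\sigma=E\log\frac{f(Y')\psi(Y)}{K_hf(Y)\psi(Y')}\le\log E\frac{f(Y')\psi(Y)}{K_hf(Y)\psi(Y')}\le\log\frac{\langle\psi,\psi\rangle}{\langle\psi,K_h\psi\rangle}.$$

**Lemma 2.3.** Let $K_g$ be symmetric matrices with positive entries satisfying (2.1), and let $r$ denote spectral radius. If $\sum g_i=nh$, then
$$r(K_{g_1}\cdots K_{g_n})\ge r(K_h)^n.$$

**Proof.** Let $\sigma$ be counting measure. Take $\psi$ in Lemma 2.2 to be the positive eigenvector of $K_h$, so that $I_h(p)\le-\log r(K_h)$. Let $f_n$ be the positive eigenvector of the product, and put $f_{i-1}=K_{g_i}f_i$. Then
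$$-\log r(K_{g_1}\cdots K_{g_n})=\sum_{i=1}^n\int p\log\frac{f_i}{f_{i-1}}\,d\sigma\le\sum_{i=1}^n I_{g_i}(p)\le nI_h(p).$$

To pass from the largest eigenvalue to the trace we use compound matrices, as in proofs of inequalities of Golden–Thompson type [1]. We need two classical facts about *strictly totally positive* matrices, those whose minors are all positive (see [15]). Let $\varphi_g$ be the $N(0,g)$ density.

- For $y_1<\dots<y_M$, the matrix $A_g=(\varphi_g(y_a-y_b))_{a,b\le M}$ is strictly totally positive.
- A strictly totally positive square matrix has only real positive eigenvalues (Gantmacher and Krein).

**Lemma 2.4.** If $\sum g_i=nh$, then $\operatorname{tr}(A_{g_1}\cdots A_{g_n})\ge\operatorname{tr}A_h^n$.

**Proof.** Let $A_g^{(k)}$ be the matrix of $k\times k$ minors of $A_g$, indexed by the $k$-subsets of $\{1,\dots,M\}$. It is symmetric and has positive entries. For $\theta\in\mathbb R^k$ put $D_S(\theta)=\det(e^{i\theta_jy_a})_{j\le k,\,a\in S}$. Fourier inversion and the integral form of the Cauchy–Binet formula give
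$$A_g^{(k)}(S,S')=\frac1{k!\,(2\pi)^k}\int_{\mathbb R^k} e^{-g|\theta|^2/2}D_S(\theta)\overline{D_{S'}(\theta)}\,d\theta .$$
The Cauchy–Schwarz inequality for this integral shows that the matrices $A_g^{(k)}$ satisfy (2.1).

Taking compounds commutes with multiplication. So $A_{g_1}\cdots A_{g_n}$ is strictly totally positive, with eigenvalues $a_1\ge\dots\ge a_M>0$, and its $k$th compound has spectral radius $a_1\cdots a_k$. Let $b_1\ge\dots\ge b_M>0$ be the eigenvalues of $A_h^n$. Lemma 2.3 applied to $A^{(k)}_g$ gives
$$c_k=\sum_{j\le k}\log(a_j/b_j)\ge0\qquad(1\le k\le M).$$
With $b_{M+1}=0$, summation by parts now yields
$$\sum_j(a_j-b_j)\ge\sum_jb_j\log(a_j/b_j)=\sum_k(b_k-b_{k+1})c_k\ge0 .$$

**Proof of Theorem 1.** We express the range through a trace, following Kac [11]. The set of $z$ for which all $z+W_0(t_i)$ lie in $[0,u]$ has length $[u-R(T)]^+$. Hence, with $z_0=z_m$,
$$\varphi_m(0)\,E[u-R(T)]^+=\int_{[0,u]^m}\prod_{i=1}^m\varphi_{g_i}(z_i-z_{i-1})\,dz_1\cdots dz_m .$$
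If $y_a=au/M$, then $(u/M)^m\operatorname{tr}(A_{g_1}\cdots A_{g_m})$ is a Riemann sum for this integral. Apply Lemma 2.4 with $h=1$ and let $M\to\infty$ to obtain (1.1).

Equivalently, $E\min(R(T),u)\le E\min(R(T_0),u)$ for every $u$. Letting $u\to\infty$ compares the means. The function $G(z)-G(0)$ is a nonnegative mixture of $z$ and the functions $\min(z,u)$, which gives the assertion about $G$.

Finally, $E\max_i W_0(t_i)=\frac12ER(T)$ by symmetry. The equality in (1.2) is the formula $E\max_{0\le k\le m}S_k=\sum_{k=1}^m k^{-1}ES_k^+$ for partial sums of exchangeable variables [19].

## 3. Proof of Theorem 2.

The transition kernels satisfy (2.1), because
$$\langle f',K_{(a+b)/2}f\rangle=\langle K_{b/2}f',K_{a/2}f\rangle .$$
Put $g_i=t_i-t_{i-1}$.

**Lemma 3.1.** If $p$ is a bounded probability density vanishing off $D$, then
$$\log P\{X(t_0),\dots,X(t_n)\in D\}\ge-\int p\log p\,d\sigma-\sum_iI_{g_i}(p).$$

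**Proof.** Let $f_n=1_D$ and $f_{i-1}=1_DK_{g_i}f_i$. The probability is $\int f_0\,d\sigma$. Apply the definition of $I_{g_i}$ to $f_i+\epsilon$, and let $\epsilon\downarrow0$. Since $p$ vanishes off $D$, monotone convergence gives
$$\int p\log f_{i-1}\,d\sigma\ge\int p\log f_i\,d\sigma-I_{g_i}(p).$$
Also $\int p\log f_n\,d\sigma=0$. The lemma follows from Jensen's inequality, $\log\int f_0\,d\sigma\ge\int p\log(f_0/p)\,d\sigma$.

**Proof of Theorem 2.** The operator $V=1_DK_h1_D$ is positive semidefinite, and $q_j=\langle1_D,V^j1_D\rangle$. So the $q_j$ are the moments of a measure on $[0,1]$. Since $q_1=\|K_{h/2}1_D\|^2\ge\sigma(D)^2$, they are all positive, and $q_{j+1}/q_j$ increases to $\lim q_j^{1/j}$.

Take $\psi=V^N1_D$ in Lemma 2.2. Then $0\le\psi\le1_D$, $\langle\psi,\psi\rangle=q_{2N}$ and $\langle\psi,K_h\psi\rangle=q_{2N+1}$. Thus $p\le1_D/q_{2N+1}$, and by Lemmas 2.1 and 2.2,
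$$\sum_i I_{g_i}(p)\le n\log(q_{2N}/q_{2N+1}).$$
Lemma 3.1 gives (1.3). For the last assertion, let $n\to\infty$ and then $N\to\infty$, and note that the infimum is at most $q_n$.

**Proof of the Corollary.** Let $X_u$ be a centered stationary Gaussian process with covariance $\exp\{-|t|^\alpha/(2u^2)\}$. Pickands' lemma ([14]; [16], Lemma 6.1) states that for finite $A$,
$$P\{\max_{t\in A}X_u(t)>u\}\big/[1-\Phi(u)]\to H(A)\qquad(u\to\infty). \tag{3.1}$$
In particular, $H$ is invariant under translation and reflection.

For $\alpha\le1$ the covariance is a mixture of the functions $e^{-\lambda|t|}$. A finite mixture is the covariance of a linear combination of independent Ornstein–Uhlenbeck processes, which jointly form a reversible Markov process. So (1.3) holds for the event that such a combination stays at or below $u$. Only finitely many times are involved, and by weak convergence the inequality also holds for $X_u$.

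Write $H_j=H(\{0,h,\dots,jh\})$. Expanding (1.3) by means of (3.1) gives
$$H(\{t_0,\dots,t_n\})\le H_{2N+1}+n(H_{2N+1}-H_{2N})\qquad(t_n-t_0=nh). \tag{3.2}$$
The differences $q_j-q_{j+1}$ decrease in $j$, being the probability of an exceedance followed by $j+1$ nonexceedances. Hence $H_{j+1}-H_j$ decreases, necessarily to $\Theta_\alpha(h)$.

Any set in (1.4) can be enlarged to $n+3$ points running from $-h$ to $(n+1)h$. Apply (3.2), and let $n\to\infty$ and then $N\to\infty$. This gives the upper bound in (1.4), and the lattice gives the lower bound.

Now let $\alpha=1$, and put $w_k=P\{B_1(ih)<ih/2,\ 1\le i\le k\}$. By [19], $w_k$ decreases to $\exp\{-\sum_j j^{-1}\Phi(-\sqrt{jh}/2)\}$. Split $H_n$ according to the position $k$ of the maximum. The factor $\exp\{B_1(kh)-kh/2\}$ is the likelihood ratio that reverses the drift of the first $k$ steps, so $H_n=\sum_{k=0}^nw_kw_{n-k}$. We recover the known facts
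$$\Theta_1(h)=\tfrac12h\,\nu(\sqrt h),\qquad H_n\ge(n+1)\Theta_1(h). \tag{3.3}$$

If $A\subset(-\infty,0]$ and $A'\subset[0,\infty)$, the maxima $M,M'$ defining $H(A),H(A')$ are independent. By Doob's inequality, each exceeds $y$ with probability at most $1/y$. Therefore
$$H(A)+H(A')-H(A\cup A')=E\min(M,M')\le\int_0^\infty\min(1,y^{-2})\,dy=2 .$$
For $A$ as in (1.5), translation invariance then gives
$$H\Big(\bigcup_{i=0}^{k-1}(A+iL)\Big)\ge k[H(A)-2].$$
Divide by $k$, let $k\to\infty$, and use (1.4) and (3.3) with $h=L/n$. This proves (1.5).

## 4. Proof of Theorem 3.

As in [14] and [9], we divide the index set into small cells. The local estimate is uniform over the points chosen in a cell, and (1.5) then removes their arrangement from the problem. We begin with the shape of $F$.

**Lemma 4.1.** The root $x_*$ exists and is unique. The function $F$ increases from 0 to 1, $F'>0$, and $F(\gamma)/\gamma$ decreases. Put $\gamma_*=(x/x_*)^2$. The least concave majorant of $F^2$ equals $F^2$ on $[\gamma_*,\infty)$. On $(0,\gamma_*)$ it equals $\gamma F^2(\gamma_*)/\gamma_*$ and strictly exceeds $F^2$. Its value at 1 is $\kappa_0(x)$.

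**Proof.** Put $\chi(y)=-y\nu'(y)/\nu(y)$ and $a=y^2/8$. Differentiate the series for $\nu$ and use $j^{-1/2}=(a/\pi)^{1/2}\int_0^\infty s^{-1/2}e^{-jas}ds$. This gives
$$\chi(y)=2-y\sum_{j\ge1}j^{-1/2}\varphi(y\sqrt j/2)=2-\frac2\pi\int_0^\infty\frac{a}{e^{a(1+s)}-1}\,\frac{ds}{\sqrt s}.$$
The integrand decreases strictly in $a$, and $\chi$ increases from 0 to 2. Thus $x_*$ is the unique solution of $\chi=1$.

Since $\gamma F'(\gamma)/F(\gamma)=\frac12\chi(x/\sqrt\gamma)$, the assertions about $F$ follow. Also $F^2(\gamma)/\gamma$ increases strictly up to $\gamma_*$ and decreases afterwards. Beyond $\gamma_*$ the derivative
$$(F^2)'(\gamma)=\chi(x/\sqrt\gamma)\,F^2(\gamma)/\gamma$$
is a product of positive decreasing functions. At $\gamma_*$ it equals the slope of the chord from the origin. This proves the lemma.

Fix a large $L$. Divide $[0,m]$ into $k=\lfloor m/L\rfloor$ disjoint intervals $C_1,\dots,C_k$ of length $b=m/k$, so that $b\to L$ as $m\to\infty$. In the next three lemmas $T$ is any finite subset of $[0,m]$, or the whole interval.

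Let $E_{ij}(T)$ be the event that $W_\xi(t)-W_\xi(s)>u$ for some $s<t$ with $s\in T\cap C_i$ and $t\in T\cap C_{i+j}$. Let $P(T)$ be the probability of the union of these events. Taking $\alpha=1$ and $H(\emptyset)=0$, put
$$\eta_i=\frac{2}{x^2b}\,H\big(x^2(T\cap C_i)\big).$$
If $C_i$ contains $n_i$ points of $T$, then (1.5) and (3.3) give
$$\eta_i\le F(n_i/b)+\frac4{x^2b},\qquad\text{and}\qquad\eta_i\ge F(n_i/b)\ \text{ if the points have spacing } b/n_i. \tag{4.1}$$
For $T=[0,m]$ it follows by passing to the limit that $1\le\eta_i\le1+4/(x^2b)$.

Write $\ell=(j-1)b$, and call $j$ *central* if $|\ell-\Delta m|\le m^{4/5}$.

**Lemma 4.2.** There are numbers $v_j>0$ such that, uniformly in $T$, $i$ and central $j$,
$$P(E_{ij}(T))=[1+o(1)]\,v_j\eta_i\eta_{i+j}.$$
They satisfy $\sum_{j\text{ central}}v_j\sim Q_m/[k(1-\Delta)]$.

**Proof.** We may assume that both cells meet $T$. Let $s_0$ be the right end of $C_i$, so that $s_0+\ell$ is the left end of $C_{i+j}$. For an unconditioned Brownian motion $W$, the processes
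$$U(t)=W(s_0)-W(s_0-t),\qquad U'(t)=W(s_0+\ell+t)-W(s_0+\ell)\qquad(0\le t\le b)$$
are independent Brownian motions. Let $M$ be the sum of their maxima over the times corresponding to $T$, and let $S=U(b)+U'(b)$.

Put $m'=m-2b$ and $\ell'=m'-\ell$. Integrate over the value $u+z$ of the increment between the cells, and condition on $W(m)=\xi$. This gives
$$P(E_{ij}(T))=\frac1{\varphi_m(\xi)}\,E\int_{-M}^\infty\varphi_\ell(u+z)\,\varphi_{\ell'}(u-\xi+z+S)\,dz .$$
The right side is $\varphi_\ell(u)\varphi_{\ell'}(u-\xi)/\varphi_m(\xi)$ times
$$E\int_{-M}^\infty\exp\Big\{-\frac u\ell z-\frac{u-\xi}{\ell'}(z+S)-\frac{z^2}{2\ell}-\frac{(z+S)^2}{2\ell'}\Big\}dz. \tag{4.2}$$

For central $j$, both $u/\ell$ and $(u-\xi)/\ell'$ tend uniformly to $x/2$. For every $T$, both $|M|$ and $|S|$ are at most $\max|U|+\max|U'|$, which has all exponential moments. By dominated convergence, (4.2) differs by $o(1)$, uniformly in $T$, from
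$$x^{-1}Ee^{xM-xS/2}=x^{-1}e^{x^2b/4}\,(x^2b/2)^2\,\eta_i\eta_{i+j}.$$
This equality comes from the change of measure that gives $U$ and $U'$ drift $-x/2$. Since $H\ge1$ for nonempty sets, the error is also relatively small. The first assertion therefore holds with
$$v_j=\tfrac14x^3b^2e^{x^2b/4}\,\varphi_\ell(u)\,\varphi_{\ell'}(u-\xi)/\varphi_m(\xi).$$

To sum these numbers, use
$$\varphi_\ell(u)\,\varphi_{\ell'}(u-\xi)=\varphi_{m'}(2u-\xi)\;\varphi_{\ell\ell'/m'}\big(u-\ell(2u-\xi)/m'\big).$$
In the last factor the variance is uniformly asymptotic to $m\Delta(1-\Delta)$. The argument moves in steps asymptotic to $xb/2$, over a range of order $m^{4/5}$ on each side of 0. So this factor has sum asymptotic to $2/(xb)$. Also
$$\varphi_{m'}(2u-\xi)/\varphi_m(\xi)\sim\exp\{-2u(u-\xi)/m-x^2b/4\}.$$
Hence $\sum v_j\sim\frac12x^2b\,e^{-2u(u-\xi)/m}=Q_m/[k(1-\Delta)]$.

**Lemma 4.3.** The sum of $P(E_{ij}([0,m]))$ over all $i$ and all noncentral $j\ge0$ is $o(Q_m)$.

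**Proof.** For a sufficiently large constant $C$, the probability that $W_\xi$ oscillates by more than $C\sqrt m$ in some cell is $o(m^{-2}Q_m)$. Outside that event, $E_{ij}$ requires that $j\ge2$ and that the increment between the cells exceed $u-2C\sqrt m$.

With $\theta=\ell/m$, this increment is $N(m\xi_0\theta,\,m\theta(1-\theta))$. The quantity $\zeta-\xi_0\theta$ is positive and bounded away from 0, and
$$\frac{(\zeta-\xi_0\theta)^2}{2\theta(1-\theta)}=2\zeta(\zeta-\xi_0)+\frac{x^2(\theta-\Delta)^2}{8\theta(1-\theta)}.$$
The probability of such an increment is therefore at most
$$\exp\Big\{-[1-O(m^{-1/2})]\big[2m\zeta(\zeta-\xi_0)+\tfrac12x^2m^{3/5}\big]\Big\}=o(m^{-2}Q_m).$$
There are at most $m^2$ pairs of cells.

**Lemma 4.4.** Let $\omega_j=v_j/\sum_{j'\text{ central}} v_{j'}$. Uniformly in $T$,
$$\frac{P(T)}{Q_m}=\frac1{1-\Delta}\sum_{j\text{ central}}\omega_j\,\frac1k\sum_{i\le k-j}\eta_i\eta_{i+j}+O(1/L)+o(1). \tag{4.3}$$

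**Proof.** Let $\Sigma(T)=\sum_{i,j}P(E_{ij}(T))$. By Lemmas 4.2 and 4.3, $\Sigma(T)/Q_m$ is the main term of (4.3) plus $o(1)$. Clearly $P(T)\le\Sigma(T)$.

If the continuous field exceeds $u$ and the sampled field does not, then some $E_{ij}([0,m])\setminus E_{ij}(T)$ occurs. Thus $P([0,m])-P(T)\le\Sigma([0,m])-\Sigma(T)$, and so
$$0\le\Sigma(T)-P(T)\le\Sigma([0,m])-P([0,m]).$$
For the whole interval $\eta_i=1+O(1/L)$. By the second relation in (1.6), the right side is $[O(1/L)+o(1)]Q_m$.

**Proof of Theorem 3.** Let $J(\Delta)$ denote the supremum in (1.7), regarded as a function of $\Delta$ with $F$ fixed. We first check that $J$ is continuous. Given an admissible $\gamma$ and a lag $\Delta'$ near $\Delta$, put
$$\tilde\gamma(i\Delta+s)=\gamma(i\Delta'+s),\qquad 0\le s<\min(\Delta,\Delta'),\quad i=0,1,\dots,$$
whenever both arguments lie in $[0,1]$, and put $\tilde\gamma=0$ elsewhere. Then $\tilde\gamma$ is admissible. Since $F\le1$, its integral at lag $\Delta$ is at least that of $\gamma$ at lag $\Delta'$, less $O(|\Delta-\Delta'|)$. The roles of the two lags can be exchanged.

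For the upper bound, let $T$ be a design. Define $\gamma=mn_i/[(m+1)b]$ on $((i-1)/k,i/k]$, so that $\int\gamma=1$. By (4.1) and Lemma 4.1,
$$\frac1k\sum_i\eta_i\eta_{i+j}\le(1+1/m)^2J(j/k)+O(1/L).$$
For central $j$ we have $j/k\to\Delta$ uniformly. Letting $m\to\infty$ and then $L\to\infty$ in (4.3) gives $\limsup_m\sup_TP(T)/Q_m\le\kappa$.

For the lower bound, note that $F$ is bounded and uniformly continuous. The supremum in (1.7) may therefore be taken over continuous $\gamma$ with $\int\gamma<1$. Given such a function, place $n_i=\lfloor b\gamma(i/k)\rfloor$ points in $C_i$ with spacing $b/n_i$. For large $m$ this uses at most $m-1$ points, and completing them to a design can only increase $P(T)$. Since $|n_i/b-\gamma(i/k)|\le1/L$, (4.1) and (4.3) give $\liminf_m\sup_TP(T)/Q_m\ge\kappa$.

For every admissible $\gamma$, the Cauchy–Schwarz inequality, Jensen's inequality and Lemma 4.1 give
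$$\int_0^{1-\Delta}F(\gamma(s))F(\gamma(s+\Delta))\,ds\le\int_0^1F^2(\gamma(s))\,ds\le\kappa_0(x).$$
This is the upper bound in (ii).

If $\xi=0$, then $\Delta=\frac12$, and the first integral is at most half the second. Hence $\kappa\le\kappa_0(x)$. For $x\le x_*$ equality holds with $\gamma\equiv1$. For $x>x_*$ it holds with $\gamma=\gamma_*$ on the first fraction $1/\gamma_*$ of each half of $[0,1]$, and $\gamma=0$ elsewhere. The strict inequality in (i) is contained in Lemma 4.1.

Next, $2P\{Z_0(T)>u\}-P\{R(T)>u\}$ is the probability that the sampled path has both a rise and a fall exceeding $u$. It is at most the corresponding probability for the continuous path. Kuiper's formula ([9], (1.10)) gives the tail of the continuous range as
$$\sum_{j\ge1}(8j^2u^2/m-2)\,e^{-2j^2u^2/m}\sim2Q_m .$$
Together with (1.6), this shows that the probability of both is $o(Q_m)$, and completes (i).

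Finally, take $\gamma=1+\epsilon w$, with $w$ bounded and $\int w=0$. At $\epsilon=0$ the integral in (1.7) equals $(1-\Delta)\nu^2(x)$, and its derivative is
$$F(1)F'(1)\int_0^1w\,\big(1_{[0,1-\Delta]}+1_{[\Delta,1]}\big)\,ds .$$
If $\xi\neq0$, then $\Delta\ne\frac12$, and the sum of indicators is not almost everywhere constant. So $w$ can be chosen to make the derivative positive, which gives the strict inequality in (ii).

## 5. Numerical Examples.

Summing the series gives $x_*\approx1.821$ and $\nu^2(x_*)\approx0.125$, so that $\kappa_0(x)\approx0.414/x^2$ beyond the threshold. Table I compares equal spacing with the least favorable spacing when $\xi=0$. The entries are values of the limiting constants. Their accuracy at finite $m$ has not been studied.

**Table I**

| $x=4u/m$ | Equal spacing, $\nu^2(x)$ | Least favorable, $\kappa_0(x)$ | Fraction of record sampled |
|---|---|---|---|
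| 1 | .314 | .314 | 1 |
| 1.821 | .125 | .125 | 1 |
| 2 | .1027 | .1035 | .83 |
| 3 | .036 | .046 | .37 |
| 4 | .014 | .026 | .21 |
| 6 | .0031 | .0115 | .09 |

Hogan and Siegmund report that $\nu^2$ typically lies between .2 and .5. Throughout that range, when $\xi=0$, their approximation for equal groups is asymptotically an upper bound for every choice of group sizes. For large $x$ it can be too small by an arbitrarily large factor, since $\nu^2(x)\sim4/x^4$.
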